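# TWO WRONG ANSWERS: A SHORT PROOF OF THE ERROR BOUND FOR STOCHASTIC BINARY SEARCH WITH BACKTRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note revisits Vázquez-Abad and Fenn (2016), who locate the smallest feasible resource level $b^*$ among $2^\zeta$ candidates by bisection with noisy tests. Their search backtracks when an endpoint has stayed fixed for the last $\tau$ steps, and their main guarantee is that it misses $b^*$ by more than $2^{\tau-1}$ with probability $O(\alpha^2)$. We replace their recursion for conditional error probabilities with a deterministic fact: such a miss requires two wrong answers among the first $3\zeta$. We assume that feasibility is monotone and that each test errs with probability at most $\alpha$ given the earlier answers. We also make the stopping rule explicit, allowing one backtrack per point. A union bound then gives a failure probability of at most $\binom{3\zeta}{2}\alpha^2$.

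## 1 INTRODUCTION

An airport wants the smallest fleet of buses that can keep passenger waiting times acceptable. Deciding whether a given fleet suffices takes a long simulation, and the verdict may be wrong. Bisection needs few verdicts, but one wrong verdict can send it far from the solution. Vázquez-Abad and Fenn (2016) observed that an early mistake tends to freeze one end of the search interval, and they proposed going back to retest an endpoint that has stopped moving. Their Lemma 1 bounds the resulting probability of a large miss by the square of the error probability of a single test, up to a constant.

Their proof conditions on the level of the first error. It uses geometric distributions for that level and the next, derives a recursion for the conditional failure probabilities, and concludes by induction. We know of no other proof for this procedure. Ours looks at the interval in which the search stops and, if that interval is far from the solution, points to two wrong answers. It needs no recursion, induction or independence, and it gives an explicit constant. Section 2 states the model. Section 3 contains the procedure and the proof. Section 4 shows that neither the exponent nor the tolerance can be improved.

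## 2 RESOURCE ALLOCATION UNDER A STATIONARY CONSTRAINT

Let $\mathscr G(u,b)$ be the stationary risk with $b$ units of resource and control $u\in I$. The goal is to find

$$b^*=\min\{b\in\mathbb N: f(b)\le c\},\qquad f(b)=\min_{u\in I}\mathscr G(u,b).$$

A point $b$ is *feasible* if $f(b)\le c$. A test at $b$ answers "feasible" or "infeasible".

**Assumptions.**

(A). The function $f$ is nonincreasing, and we are given integers $l_0,r_0$ with $f(l_0)>c\ge f(r_0)$ and $r_0-l_0=2^\zeta$. Thus $b^*\in(l_0,r_0]$, and $b$ is feasible exactly when $b\ge b^*$.

(B). Conditionally on all earlier answers, each test is wrong with probability at most $\alpha$.

REMARK. The original proof works in a special case of (B). There the bisection decisions err independently with probability $\alpha$, and a retest repeats a mistake with probability $\alpha'\ll\alpha$. Both kinds of error are counted, although the text preceding that proof specifies only the false rejection rate. This is necessary, because a test that always answers "feasible" never rejects falsely and carries no information.

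## 3 BACKTRACKING AND ITS ERROR PROBABILITY

### 3.1 Stochastic Binary Search

At level $n=0,\dots,\zeta-1$ the search holds a *bracket* $(l_n,r_n]$ of length $2^{\zeta-n}$ and tests its midpoint $b_n$. The answer "infeasible" places $b_n$ as the new left endpoint, and the answer "feasible" places it as the new right endpoint. A *pass* repeats this step until it reaches a *final bracket* $(l_\zeta,r_\zeta]$ of length one. The first pass starts at level $0$.

Fix $1\le\tau\le\zeta$. An endpoint of the final bracket, other than $l_0$ and $r_0$, is a *suspect* if it was already an endpoint at level $\zeta-\tau$. There is at most one suspect, since the last step moves an endpoint. The final bracket determines all the brackets above it, so it also determines the suspect. After each pass the search proceeds as follows.

- If there is a suspect that has not yet caused a backtrack, return to the level at which it was the midpoint and start a new pass by retesting it. Points tested before may be given more accurate tests.
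- Otherwise, stop and return $\hat b=r_\zeta$.

The search always stops, because each point causes at most one backtrack. The original description leaves the end of repeated backtracking unspecified; other natural stopping rules are treated after the proof. We return the right endpoint because it equals $b^*$ when no test errs.

Write $\mathrm{PCS}(\tau)=\mathbb P(|\hat b-b^*|\le 2^{\tau-1})$. Lemma 1 of Vázquez-Abad and Fenn (2016) is printed as $\mathrm{PCS}(\tau)=O(\alpha^2)$, but its proof shows that the probability of failure is meant.

**Theorem 1** *Under (A), if the first three passes contain at most one wrong answer, then the search stops within three passes and $|\hat b-b^*|\le 2^{\tau-1}$. Under (A) and (B),*

$$1-\mathrm{PCS}(\tau)\le\binom{3\zeta}{2}\alpha^2 .$$

*Proof.* Call a left endpoint *misplaced* if it is at least $b^*$, and a right endpoint misplaced if it is less than $b^*$. By (A), a misplaced endpoint was placed by a wrong answer. Assume that the first three passes contain at most one wrong answer.

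Every final bracket other than $(b^*-1,b^*]$ has a misplaced endpoint. The wrong answer fixes that endpoint and its side, and hence the bracket. These passes therefore produce at most two distinct final brackets and at most two distinct suspects, so there is no third backtrack.

Suppose that $|\hat b-b^*|>2^{\tau-1}$. This distance is the offset between the last bracket and $(b^*-1,b^*]$, so by left-right symmetry we may take $m=l_\zeta\ge b^*+2^{\tau-1}$. The answer that last placed $m$ is wrong. We find a second wrong answer.

- If $m$ is not a suspect, it was placed at a level $n\ge\zeta-\tau$. Then $l_n=m-2^{\zeta-n-1}\ge b^*$, so $l_n$ is misplaced too.
- If $m$ is a suspect, it caused an earlier backtrack, since otherwise the search would not have stopped. The final bracket at that time had $m$ as an endpoint, so its left endpoint was at least $m-1\ge b^*$ and was misplaced. Thus a wrong answer came before that backtrack, whereas $m$ was last placed after it.

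Both cases contradict our assumption, which proves the first claim.

Three passes use at most $3\zeta$ tests. By (B), for $i<k$ the probability that the $i$th and $k$th tests are both performed and both wrong is at most $\alpha^2$. Summing over $i<k\le3\zeta$ proves the second claim. □

REMARK. The original recursion concerns exact selection after an early first error. This follows in the same way. Suppose that the only wrong answer in the first three passes occurs in the first pass, at a level $n<\zeta-\tau$. If $\hat b\ne b^*$, that answer placed an endpoint of the last bracket. This endpoint is a suspect, so it caused a backtrack and was placed again by a later wrong answer, a contradiction. Given a first error at such a level, the probability that $\hat b\neq b^*$ is therefore at most $3\zeta\alpha$.

The argument also applies to the following versions of the procedure.

1. *A backtrack may return to any level at or above the one that placed the suspect.* The proof is unchanged.
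2. *Each point may cause up to $K$ backtracks.* Two suspects then allow at most $2K+1$ passes, and $3\zeta$ becomes $(2K+1)\zeta$.
3. *Every suspect is retested, and the search stops with its current final bracket when there is no suspect or a retest confirms the old answer.* A retest that does not confirm contradicts the preceding answer at the same point. One wrong answer takes part in at most two such contradictions, so a run with at most one wrong answer stops within $3\zeta+1$ tests. The first case of the proof is unchanged, and in the second $m$ has been declared infeasible twice. Thus $3\zeta$ becomes $3\zeta+1$.

For their implementation, Vázquez-Abad and Fenn switch to a different algorithm that backtracks only once in total. Neither their lemma nor our theorem concerns that algorithm.

The procedure, and the idea that a frozen endpoint reveals a mistake, are due to Vázquez-Abad and Fenn (2016). A run of identical symbols plays a similar role in the feedback codes of Schalkwijk (1971). Our first claim is a guarantee against one lie, in the sense of Rivest, Meyer, Kleitman, Winklmann, and Spencer (1980). Deducing a bound for random noise from a guarantee against a bounded number of lies is a standard device; see Dereniowski, Tiegel, Uznański, and Wolleb-Graf (2019), and the survey of both models by Pelc (2002). Checking the endpoints of a bracket and backtracking appears in Feige, Raghavan, Peleg, and Upfal (1994), and Karp and Kleinberg (2007) also use backtracking. Those papers analyze different algorithms, and we use none of their results.

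### 3.2 Hypothesis Test

Assumption (B) holds if every test uses fresh, independent simulations and has both error probabilities at most $\alpha$. If a retest recycles old samples, its conditional error probability may be much larger than its nominal one. The first claim of Theorem 1 is deterministic, so it covers this situation too.

In place of (B), suppose that the sequences of test outcomes at different points are independent, with arbitrary dependence at each single point. Let the first test at a point err with probability at most $\alpha$, and each later test with unconditional probability at most $\alpha'$. Then

$$1-\mathrm{PCS}(\tau)\le\binom{3\zeta}{2}\alpha^2+6\zeta\alpha', \tag{1}$$

which is $O(\alpha^2)$ when $\alpha'=O(\alpha^2)$.

To see this, note that a failure requires, within three passes, either two wrong first tests or a wrong repeated test. First tests satisfy the conditional bound in (B), which gives the first term. Let $V_b$ be the event that $b$ is tested within three passes. It depends only on outcomes at other points, and $\sum_b\mathbb P(V_b)\le3\zeta$. Each point is retested at most twice in these passes, so a wrong repeated test has probability at most $\sum_b 2\alpha'\,\mathbb P(V_b)\le6\zeta\alpha'$.

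## 4 EXAMPLES

Take $l_0=0$, $b^*=1$ and $2\le\tau<\zeta$. Let the tests of the first pass err independently with probability exactly $\alpha$.

*The exponent is sharp.* With probability $\alpha^2(1-\alpha)^{\zeta-2}$, the first pass errs at levels $0$ and $\zeta-1$ only. It then ends in $(2^{\zeta-1}+1,\,2^{\zeta-1}+2]$. Both endpoints moved in the last two steps, so there is no suspect, and $\hat b-b^*=2^{\zeta-1}+1>2^{\tau-1}$.

*The tolerance is sharp.* With probability $\alpha(1-\alpha)^{\zeta-1}$, the first pass errs at level $\zeta-\tau$ only. It then ends in $(2^{\tau-1},\,2^{\tau-1}+1]$ with no suspect, and $\hat b-b^*=2^{\tau-1}$. Any smaller tolerance is therefore exceeded with probability of order at least $\alpha$.

## 5 CONCLUDING REMARKS

The factor $\alpha^2$ arises because a distant endpoint cannot survive on one wrong answer. Either it was placed late, next to another misplaced endpoint, or it was placed early and had to be placed again. Like the original lemma, Theorem 1 takes the accuracy of the tests as given. Calibrating them for a particular Markov model is a separate problem. The batch means estimate in Lemma 2 of Vázquez-Abad and Fenn (2016) belongs to that problem and is neither used nor reproved here.

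## REFERENCES

Dereniowski, D., S. Tiegel, P. Uznański, and D. Wolleb-Graf. 2019. "A Framework for Searching in Graphs in the Presence of Errors". In *2nd Symposium on Simplicity in Algorithms*. arXiv:1804.02075.

Feige, U., P. Raghavan, D. Peleg, and E. Upfal. 1994. "Computing with Noisy Information". *SIAM Journal on Computing* 23 (5): 1001–1018.

Karp, R. M., and R. Kleinberg. 2007. "Noisy Binary Search and Its Applications". In *Proceedings of the Eighteenth Annual ACM-SIAM Symposium on Discrete Algorithms*, 881–890.

Pelc, A. 2002. "Searching Games with Errors—Fifty Years of Coping with Liars". *Theoretical Computer Science* 270: 71–109.

Rivest, R. L., A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer. 1980. "Coping with Errors in Binary Search Procedures". *Journal of Computer and System Sciences* 20: 396–404.

Schalkwijk, J. P. M. 1971. "A Class of Simple and Optimal Strategies for Block Coding on the Binary Symmetric Channel with Noiseless Feedback". *IEEE Transactions on Information Theory* 17 (3): 283–287.

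Vázquez-Abad, F. J., and L. Fenn. 2016. "Mixed Optimization for Constrained Resource Allocation, an Application to a Local Bus Service". In *Proceedings of the 2016 Winter Simulation Conference*, edited by T. M. K. Roeder, P. I. Frazier, R. Szechtman, E. Zhou, T. Huschka, and S. E. Chick. Piscataway, New Jersey: IEEE.
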